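# Complete Causal Discovery from Longitudinal Data Can Require Exponentially Many Independence Tests Under a Sparse Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of directed acyclic graphs (DAGs) describes a causal process whose graph changes over time. The CIM algorithm of Strobl (2019) infers some of its causal relations from conditional independence (CI) tests on longitudinal data. For a single sparse DAG, polynomially many tests reveal everything that CI tests can reveal. We prove that no extension of CIM can offer the same guarantee.

With $w\ge2$ waves of $v\ge7$ variables, any CI-based algorithm that orients every identifiable tail and no false one needs $\frac13 2^{(v-5)(w-1)}$ tests in the worst case. Exhaustive testing takes $O((vw)^22^{vw})$. The bound is unconditional and covers randomized algorithms. The hard mixtures have latent confounders and $w+1$ binary mixture variables, but they admit faithful densities and have no feedback, no edge that skips a wave, and degree below $5v$.

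On a related bounded-degree family with $u$ observed variables, a sound deterministic algorithm using polynomially many tests finds, in the worst case, only $O(u\log u)$ of $\Omega(u^2)$ identifiable causal relations. Finally, if the only unobserved variables are $s$ mixture variables with $1\le s\le u/\log_2u$, there are $2^{\Theta(su^2)}$ Markov equivalence classes. No mixed graph over the observed variables can therefore summarize all mixtures without loss.

**Keywords:** Causal discovery, Longitudinal data, Mixture of DAGs, Query complexity

## 1. The Problem

Many clinical studies measure a few variables on the same subjects over repeated waves. The causal graph behind such data may differ between subjects or change with time. Strobl (2019) models this with a *mixture of DAGs*, in which independent *mixture variables* decide which edges are present. The union of the DAGs is the *father graph*.

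Strobl's Causal Inference over Mixtures (CIM) algorithm combines CI tests with the order of the waves to orient *tails*. A tail states that one variable is an ancestor of another in the father graph. CIM is designed to be *sound*, so that its tails are correct, and to use polynomially many tests on sparse graphs. It is not claimed to be *complete*, that is, to find every tail that the CI relations and the waves determine.

One might hope to add completeness at polynomial cost, since this is possible for a single sparse DAG even with latent variables and selection bias (Claassen et al., 2013). Longitudinal data look especially favorable, because time orders the variables and each wave is small. We show that the cost is nevertheless close to that of running every possible test.

**Clinical Significance** If the causal graph may vary, an endpoint left unoriented by a fast algorithm may still be determined by the CI relations. Finer time stamps do not remove this problem. Our bounds are worst-case and concern methods that use the data only through CI tests. They do not apply to methods that exploit a parametric form.

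**Technical Significance** We prove three limits.

1. Complete discovery needs $\frac13 2^{(v-5)(w-1)}$ tests, even when all interactions are local in time (Theorem 1).
2. Sound deterministic algorithms with subexponentially many tests have vanishing worst-case recall at bounded degree, even among identifiable relations (Theorem 2).
3. When only the mixture variables are unobserved, a lossless summary of the CI relations among $u$ variables needs $\Theta(u^2)$ bits per mixture variable, for up to $u/\log_2 u$ of them (Theorem 3).

The first two results use many mixture variables with two children each. Strobl (2019, Section 7.3) proposes this kind of structure to explain the behavior of real data.

Section 2 reviews earlier work and Section 3 gives definitions. We build the hard mixtures in Section 4 and derive the bounds on tests in Section 5. Section 6 counts equivalence classes, and Section 7 concludes. The Appendix holds the longer proofs.

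## 2. Related Past Works

Strobl (2019) reads CI relations from a *mother graph*, which places the DAGs side by side. Saeed et al. (2020) showed that this can assert false independencies, and repaired it for one mixture variable by joining the DAGs at that variable. Strobl (2022) extended the repair to several mixture variables and revised CIM. We use the corrected criterion.

Saeed et al. also gave a five-variable mixture that no maximal ancestral graph (MAG) represents. Theorem 3 rules out every class of graphs over the observed variables with finitely many edge types. Evans (2016) used counting in a similar way for the marginal *distributions* of DAGs, whose CI relations do fit in a MAG.

For one mixture variable, Varıcı et al. (2024a) study the pairs that no set separates and learn them with $O(u^22^u)$ tests. Varıcı et al. (2024b) bound the size of the interventions needed to learn edges. We know of no earlier superpolynomial lower bound on CI tests for mixtures of bounded degree.

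For one DAG with latent and selection variables, the orientation rules of Zhang (2008) are complete. Under faithfulness, FCI+ recovers the equivalence class with $O(u^{2(\delta+2)})$ tests when the MAG has degree $\delta$ (Claassen et al., 2013). The lower bounds of Zhang et al. (2024) and Franquesa Monés et al. (2026) are exponential in a clique size, so they are constant at bounded degree. Wang and Zhou (2026) prove that complete orientation of a MAG with background knowledge is NP-hard once its equivalence class is known. Our bounds concern the tests themselves and allow unlimited computation.

We borrow two ideas. Hiding a combination that each query can guess only once goes back to Moore (1956), and the clique bounds above argue similarly. Mutually exclusive edges on one directed path appear in the example of Saeed et al. and in the forbidden-pair paths of Gabow et al. (1976). Our new ingredient is a chain of such exclusions that keeps every part of the combination hidden in a sparse, acyclic graph.

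## 3. Background Material

### 3.1 Graphical Terminology

The variables $\boldsymbol Z$ are divided into observed, latent and selection variables $\boldsymbol O,\boldsymbol L,\boldsymbol S$. We write $u=|\boldsymbol O|$. The mixture variables $\boldsymbol M\subseteq\boldsymbol L$ each take finitely many values, and at least two.

A *mixture* $\mathcal G$ assigns a DAG $\mathbb G^m$ over $\boldsymbol Z$ to every value $m$ of $\boldsymbol M$. Mixture variables are roots. Every other variable has a fixed set of mixture parents, and its remaining parents depend on $m$ only through them. An edge is *permanent* if it lies in every $\mathbb G^m$.

The father graph $\mathcal F$ is the union of the $\mathbb G^m$. Every vertex is its own ancestor and descendant. The set $\boldsymbol O$ is split into ordered *waves*, and no variable is an $\mathcal F$-ancestor of a variable in an earlier wave.

The *mixture graph* consists of one copy of each $\mathbb G^m$, with the copies of each mixture variable identified. Keeping only one copy of identical DAGs, as Strobl does, gives the same separations. Let $\boldsymbol A'$ denote all copies of $\boldsymbol A$. For disjoint $\boldsymbol A,\boldsymbol B,\boldsymbol C\subseteq\boldsymbol O$, we say that $\boldsymbol C$ *separates* $\boldsymbol A$ and $\boldsymbol B$ if $\boldsymbol C'\cup\boldsymbol S'$ d-separates $\boldsymbol A'$ and $\boldsymbol B'$ in the mixture graph. Mixtures with the same separations are *Markov equivalent*.

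Two observed variables are *inseparable* if no set separates them. The *degree* of a mixture is the largest number of variables inseparable from one variable. For a single DAG, this is the degree of its MAG.

We will check separation as follows. Fix a test $(\boldsymbol A,\boldsymbol B,\boldsymbol C)$ and call the members of $\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$ *terminals*.

- A vertex is *live* if it is an ancestor of a terminal in some $\mathbb G^m$.
- An edge $x\to z$ is *live* if some $\mathbb G^m$ contains it and has $z$ as an ancestor of a terminal.
- The undirected graph $H$ on $\boldsymbol Z$ consists of the live edges $x\to z$ with $x\notin\boldsymbol C$.

In particular, a permanent edge into a live vertex is live.

**Lemma 1.** *Let $\boldsymbol S=\emptyset$. Then $\boldsymbol C$ separates $\boldsymbol A$ and $\boldsymbol B$ if and only if no component of $H$ meets both sets.*

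### 3.2 Probabilistic Interpretation

A density follows $\mathcal G$ if it equals $\prod_{z\in\boldsymbol Z}f(z\mid\mathrm{Pa}_{\mathbb G^m}(z))$ whenever $\boldsymbol M=m$. Separation then implies conditional independence (Strobl, 2022). The density is *faithful* if the converse also holds.

**Lemma 2.** *Let $\boldsymbol S=\emptyset$, and let all variables outside $\boldsymbol M$ be binary. For almost every choice of the conditional probabilities, the CI relations over $\boldsymbol O$ are exactly the separations.*

The oracles in our lower bounds therefore come from actual densities. These densities also satisfy the faithfulness assumption of Strobl (2019), since separation in the mixture graph implies d-separation in each DAG.

### 3.3 Identifiable Relations

For distinct observed variables, write $x\Rightarrow z$ if $x\in\mathrm{Anc}_{\mathcal F}(\{z\}\cup\boldsymbol S)$. This is CIM's interpretation of a tail, and we call the relation a *tail* when $x$ and $z$ are inseparable. A relation is *identifiable* if it holds in every Markov equivalent mixture that respects the waves. Identifiable relations are closed under transitivity.

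An *algorithm* receives the waves and a CI oracle for a faithful density, chooses tests adaptively, and reports relations. It is *sound* if all reported relations hold.

The next lemma is a form of Lemma 1 in Strobl (2019), the rule that CIM itself uses.

**Lemma 3.** *Suppose that $x_1$ and $x_3$ are separable, that every set separating them contains $x_2$, and that $x_1$ lies in an earlier wave than $x_2$. Then $x_2\Rightarrow x_3$ is identifiable.*

*Proof.* Work in any equivalent mixture that respects the waves. Let $\boldsymbol W$ separate $x_1$ and $x_3$, and put $\boldsymbol R=\mathrm{Anc}_{\mathcal F}(\{x_1,x_3\}\cup\boldsymbol S)$. A path that d-connects copies of $x_1$ and $x_3$ given $(\boldsymbol W\cap\boldsymbol R)'\cup\boldsymbol S'$ lies within $\boldsymbol R'$, so it also d-connects them given $\boldsymbol W'\cup\boldsymbol S'$. Hence $\boldsymbol W\cap\boldsymbol R$ separates them, and $x_2\in\boldsymbol R$. The waves exclude $x_2\in\mathrm{Anc}_{\mathcal F}(x_1)$. □

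This proof also covers competing mixtures with observed or continuous mixture variables.

## 4. Hiding a Separating Set in a Mixture of DAGs

FCI+ assembles a large separating set from sets that separate upstream pairs. To defeat every such strategy, we need local structure that is invisible to all tests except those that reach the final wave.

### 4.1 The Relay

Take observed variables $p_1,\dots,p_{n+1}$ and $r_1,\dots,r_{n+2}$, and write $t=r_{n+2}$. For $1\le i\le n+1$, the binary mixture variable $M_i$ has children $p_i$ and $r_{i+1}$. The other edges are

$$p_i\to r_i\ \text{ always},\qquad r_i\to r_{i+1}\ \text{ iff }M_i=0,\qquad r_{i-1}\to p_i\ \text{ iff }M_i=1\quad(i\ge2).$$

For example, let $n=1$. A path from $p_1$ to $t$ ends with $r_2\to t$, which needs $M_2=0$. This removes the detour $r_1\to p_2\to r_2$. The path must then use $r_1\to r_2$, which needs $M_1=0$. A path that stops at $r_2$ may take the detour and leaves $M_1$ free. The same effect persists over any number of waves.

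**Lemma 4.** *(a) If $m_1=\dots=m_{n+1}=1$, then $\mathbb G^m$ contains the path $p_1\to r_1\to p_2\to\dots\to p_{n+1}\to r_{n+1}$.*

*(b) The vertex $p_i$ is an ancestor of $t$ in $\mathbb G^m$ if and only if $m_i=\dots=m_{n+1}=0$.*

*Proof.* Part (a) and sufficiency in (b) are immediate. The only child of $p_i$ is $r_i$, so we prove necessity for $r_i$, by downward induction. The case $i=n+1$ holds by definition. For $i\le n$, a path from $r_i$ to $t$ visits $r_{i+1}$, so $m_{i+1}=\dots=m_{n+1}=0$. The edge $r_i\to p_{i+1}$ is then absent. The path must use $r_i\to r_{i+1}$, so $m_i=0$. □

### 4.2 The Full Construction

Fix $n\ge1$ and $k\ge2$. Wave $i\le n$ contains $p_i,r_i,c_i,d_i,g_i$ and a set $\boldsymbol Y_i$ of $k$ *keys*. Put $\boldsymbol Y=\bigcup_i\boldsymbol Y_i$. Wave $n+1$ contains $p_{n+1},r_{n+1},t,q,a,h,b$ and $k-2$ isolated variables.

We write $x\leftrightarrow z$ for a new latent root with permanent edges to $x$ and $z$. One further binary mixture variable $M_0$ has children $q$ and $b$. The *base mixture* $\mathcal G_\circ$ consists of the relay and the following edges.

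| Part | Edges | Present |
|---|---|---|
| First rail | $p_1\leftrightarrow c_1\leftrightarrow p_2\leftrightarrow\dots\leftrightarrow p_n\leftrightarrow c_n$ | always |
| Second rail | $d_1\leftrightarrow d_2\leftrightarrow\dots\leftrightarrow d_n$ | always |
| Collector | $c_i\to g_i\leftarrow d_i$ for $i\le n$, and $g_1\to\dots\to g_n\to t$ | always |
| Parents of $y\in\boldsymbol Y_i$ | $y\leftrightarrow d_i$, and $L_y\to y$ for a new latent root $L_y$ | always |
| *Key edges* of $y\in\boldsymbol Y_i$ | $y\to p_i$ and $L_y\to p_i$ | always |
| Last wave | $c_n\leftrightarrow h\leftrightarrow a$, $\ d_n\leftrightarrow b$, $\ q\to a$, $\ h\to b$ | always |
| | $t\to q$ | iff $M_0=1$ |
| | $a\to b$ | iff $M_0=0$ |

These edges create no new path from $p_i$ to $t$, so Lemma 4 still holds. We derive two kinds of mixture from the base.

- For $\boldsymbol K\subseteq\boldsymbol Y$, the mixture $\mathcal G_{\boldsymbol K}$ drops one key edge of each $y\in\boldsymbol Y_i$ whenever $M_i=0$. It drops $L_y\to p_i$ if $y\in\boldsymbol K$, and drops $y\to p_i$ if $y\notin\boldsymbol K$.
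- The *decoy* $\mathcal G_*$ deletes $a\to b$ from $\mathcal G_\circ$ and adds a permanent edge $U\to b$, where $U$ is the latent root of $h\leftrightarrow a$.

The idea is that a test can detect a dropped key edge only when $t$ is live. The collector then makes both rails live along their whole length. A single key that is wrongly included in the conditioning set, or wrongly left out, joins the rails and masks all the other keys.

**Lemma 5.** *The mixtures $\mathcal G_{\boldsymbol K}$ and $\mathcal G_\circ$ give the same answer to every test $(\boldsymbol A,\boldsymbol B,\boldsymbol C)$ with $\boldsymbol C\cap\boldsymbol Y\ne\boldsymbol K$.*

**Lemma 6.** *The mixtures $\mathcal G_\circ$ and $\mathcal G_*$ are Markov equivalent.*

The variables $a$ and $b$ are inseparable in all of these mixtures. What differs is the endpoint at $a$.

**Lemma 7.** *In every $\mathcal G_{\boldsymbol K}$, the pair $c_n,b$ is separable and the tail $a\Rightarrow b$ is identifiable. In $\mathcal G_*$, the pair is inseparable and the tail is false.*

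Few edges do not by themselves guarantee small degree, because long paths can make distant variables inseparable. The construction avoids this.

**Lemma 8.** *In $\mathcal G_\circ$, $\mathcal G_*$ and every $\mathcal G_{\boldsymbol K}$, variables at least three waves apart are separable.*

We prove these four lemmas in Appendix 8.2.

## 5. Lower Bounds for Discovery Algorithms

### 5.1 Complete Algorithms

**Definition 1.** *(Local mixture) A mixture is local with width $v$ if:*

1. *each wave has $v$ variables, $\boldsymbol S=\emptyset$, and $\mathcal F$ is acyclic;*
2. *each edge between observed variables stays in its wave or enters the next one;*
3. *each latent variable is a root with at most three children, all within two consecutive waves;*
4. *each mixture variable is binary and has two children; and*
5. *inseparable variables are at most two waves apart.*

A local mixture has degree below $5v$, however many waves there are.

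**Theorem 1.** *Let $v\ge7$ and $w\ge2$. Consider a possibly randomized algorithm run on the local mixtures with $w$ waves of width $v$. Suppose that on each of them it makes at most $Q$ tests and, with probability at least $2/3$, reports every identifiable tail and no false one. Then*

$$Q\ \ge\ \tfrac13\,2^{(v-5)(w-1)}.$$

*The same bound holds for determining which pairs are inseparable.*

*Proof.* Take $k=v-5$ and $n=w-1$. The decoy and all $\mathcal G_{\boldsymbol K}$ are local by construction and Lemma 8. They have faithful densities by Lemma 2. By Lemma 7, the algorithm reports $a\Rightarrow b$ with probability at most $1/3$ on $\mathcal G_*$, and at least $2/3$ on each $\mathcal G_{\boldsymbol K}$.

Fix its random choices and run it on $\mathcal G_*$. At most $Q$ subsets of $\boldsymbol Y$ occur as $\boldsymbol C\cap\boldsymbol Y$ in this run. For every other $\boldsymbol K$, the run on $\mathcal G_{\boldsymbol K}$ is identical by Lemmas 5 and 6. Averaging over the random choices and a uniform $\boldsymbol K$ gives

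$$\tfrac23\le\tfrac13+Q\,2^{-kn}.$$

The same argument applies to the report that $c_n$ and $b$ are separable. □

Testing every pair given every set takes $\binom u22^{u-2}$ tests and determines the equivalence class. Since $u=vw$, the optimal number of tests is $2^{(1-o(1))u}$ as $v$ and $w$ grow. Already at width seven, each additional wave multiplies the lower bound by four. For a single DAG of the same degree, FCI+ needs only polynomially many tests in $w$.

More time information does not help. All mixtures in the proof share a topological order of $\boldsymbol O$, which we may give to the algorithm. We may also supply, as prior knowledge of the kind CIM accepts, any non-ancestral relations among observed variables that hold in $\mathcal G_{\boldsymbol K}$. These do not depend on $\boldsymbol K$ and also hold in the decoy.

### 5.2 Incomplete Algorithms

Theorem 1 concerns one tail, so a fast algorithm might still find most causal relations. That tail can, however, carry almost all of them.

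**Theorem 2.** *Let $u$ be sufficiently large and $Q\ge2$. Consider the mixtures with $u$ observed variables, one per wave, that have degree at most $35$, an acyclic father graph and no selection variables. Suppose that a deterministic algorithm is sound and makes at most $Q$ tests on each of them. Then one of them has $\Omega(u^2)$ identifiable relations, of which the algorithm reports only $O(u\log u+\log^2Q)$.*

The proof, in Appendix 8.3, places one binary tree upstream of $a$ and another downstream of $b$. The worst-case recall among identifiable relations is thus $O(\log u/u)$ when $Q$ is polynomial. It tends to zero whenever $Q=2^{o(u)}$.

## 6. The Size of a Lossless Summary

CIM returns a mixed graph over $\boldsymbol O$. For a single DAG with latent variables, such a graph can encode all CI relations. We now ask whether further edge types could achieve this for mixtures.

Let $N(u,s)$ be the number of Markov equivalence classes of mixtures with $u$ labeled observed variables, at most $s$ mixture variables, $\boldsymbol L=\boldsymbol M$ and $\boldsymbol S=\emptyset$. We impose no sparsity or wave restriction here, and no bound on the number of values of a mixture variable.

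**Theorem 3.** *For $1\le s\le u/\log_2u$, we have $\log_2N(u,s)=\Theta(su^2)$. For all larger $s$, $\log_2N(u,s)$ lies between $\Omega(u^3/\log u)$ and $O(u^3)$.*

The proof is in Appendix 8.4. A graph over $\boldsymbol O$ with a fixed finite set of edge types holds $O(u^2)$ bits. For large $u$, it must therefore lose CI information once $s$ exceeds a constant, whatever separation rule is used to read it.

## 7. Conclusion

No sound extension of CIM can be complete with polynomially many CI tests, even on mixtures with small waves, short lags and no feedback. On such mixtures, exhaustive testing is optimal up to about five variables per wave in the exponent. A mixed graph is also too small to hold the CI relations of a general mixture.

Two questions remain open. Our hard instances have $w+1$ mixture variables, and we have not determined the cost of discovery for local mixtures with only a bounded number. Theorem 3 also leaves a logarithmic gap when $s$ is large.

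## 8. Appendix

### 8.1 Separation and Faithful Densities

**Proof of Lemma 1.** In a DAG, two sets are d-separated by a third exactly when they are disconnected after we delete the non-ancestors of the three sets and the edges leaving the third (Darwiche, 2009, Theorem 4.1). Let $\tilde H$ be the result of this pruning in the mixture graph. Forgetting copies maps the edges of $\tilde H$ onto those of $H$. A connection in $\tilde H$ therefore gives one in $H$.

For the converse, color the components of $\tilde H$ that meet $\boldsymbol A'$ red, and the others blue. It suffices to show that if $x$ has a red copy $x^m$ and $e$ is an edge of $H$ at $x$, then the other endpoint of $e$ has a red copy. Let $e$ occur in copy $m'$ of $\tilde H$. We are done if $x^{m'}$ is red, which includes the case $x\in\boldsymbol M$. So suppose that it is blue.

Let $m''$ agree with $m$ on the red mixture variables and with $m'$ elsewhere. Every vertex of $\tilde H$ has the color of its mixture parents. Thus the red vertices of copy $m$ and the blue vertices of copy $m'$ keep their parent sets in $\mathbb G^{m''}$. Every vertex of $\tilde H$ also has a directed path to a terminal within its own component. Hence all red edges of copy $m$ and all blue edges of copy $m'$ reappear in copy $m''$ of $\tilde H$.

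A shortest path from $x^m$ to $\boldsymbol A'$ or to a red mixture variable stays in copy $m$. It reappears in copy $m''$, so $x^{m''}$ is red. The edge $e$ reappears there too, so its other endpoint has a red copy. □

**Proof of Lemma 2.** Suppose first that $\boldsymbol C$ separates $\boldsymbol A$ and $\boldsymbol B$. Write each variable as a function of its parents and private noise. Fix a value of $\boldsymbol C$, and let the edges leaving $\boldsymbol C$ carry that value. This does not change any event on which $\boldsymbol C$ takes that value. Each terminal is now a function of the noises in its component of $H$. By Lemma 1, the joint probability factors into a term free of $\boldsymbol A$ and a term free of $\boldsymbol B$. This gives conditional independence.

For the converse, we follow the genericity argument of Meek (1995). CI relations are polynomial equations in the parameters, and there are finitely many tests. It suffices to show that if $\boldsymbol C$ does not separate two variables $A$ and $B$, then $A\perp\!\!\!\perp B\mid\boldsymbol C$ fails for some parameters. Suppose that it always holds.

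Group the free conditional probabilities of each variable into a *block*. Add two blocks of indeterminates, $\alpha=(\alpha_0,\alpha_1)$ and $\beta=(\beta_0,\beta_1)$. Let $I$ indicate that all variables in $\boldsymbol C$ equal $1$, and put $P=E[\alpha_A\beta_BI]$. Then

$$P\cdot E[I]=E[\alpha_AI]\cdot E[\beta_BI]$$

is an identity of nonzero polynomials. So no irreducible factor of $P$ involves both $\alpha$ and $\beta$.

Since $P$ has degree at most one in each block, each block occurs in at most one irreducible factor. Call two blocks *tied* if they occur in the same factor. This relation is transitive. Two blocks are tied if substituting $\xi$ into the first, $(\eta_0,\eta_1)$ into the second and constants elsewhere can turn $P$ into

$$\xi\eta_1+(1-\xi)\eta_0,\tag{1}$$

because (1) is not a function of $\xi$ times a function of $\eta$.

Let $x\to z$ be an edge of $H$. Choose a $\mathbb G^m$ containing it and a directed path from $z$ to a terminal, stopped at the first terminal.

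Suppose that $x\notin\boldsymbol M$. Set $\boldsymbol M=m$ with probability one. Let $x=1$ with probability $\xi$, and let $z=1$ with probability $\eta_x$. Let each later vertex of the path copy its predecessor, and set all remaining variables to $1$. Take $\alpha=(0,1)$ if the path ends at $A$ and $\alpha=(1,1)$ otherwise, and treat $\beta$ likewise. This gives (1), so the blocks of $x$ and $z$ are tied.

Suppose that $x\in\boldsymbol M$. Let $z_1$ be the last child of $x$ on the path. The path after $z_1$ does not depend on the value of $x$. Letting $x$ take two values with probabilities $\xi$ and $1-\xi$, the same substitution ties $x$ to $z_1$. The previous case ties $z_1$ to $z$ along the path.

Finally, let $A=1$ with probability $\xi$, fix $\boldsymbol M$, set all other variables to $1$, and take $\alpha=\eta$ and $\beta=(1,1)$. This ties $\alpha$ to $A$. In the same way, $\beta$ is tied to $B$. A path from $A$ to $B$ in $H$ now ties $\alpha$ to $\beta$, a contradiction. □

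### 8.2 Properties of the Construction

For a given test, write $H_\circ$, $H_{\boldsymbol K}$ and $H_*$ for the graphs of Lemma 1. Note that $H_{\boldsymbol K}\subseteq H_\circ$.

**Proof of Lemma 5.** No directed path from an observed variable outside $\boldsymbol Y$ uses a key edge. Such variables are therefore live in both mixtures or in neither. For the same reason, $H_{\boldsymbol K}$ and $H_\circ$ can differ only in key edges and edges into keys.

*Case 1: $t$ is not live.* If $p_i$ is live, then some $p_j$ or $r_j$ with $i\le j\le n+1$ is a terminal. By Lemma 4(a), $p_i$ is an ancestor of that terminal when $M_1=\dots=M_{n+1}=1$. All key edges are present in that DAG. So the key edges into $p_i$ and the edges into $\boldsymbol Y_i$ are live in both mixtures.

If $p_i$ is not live, the key edges into it are live in neither mixture, and the edges into $y\in\boldsymbol Y_i$ are live exactly when $y$ is a terminal. Hence $H_{\boldsymbol K}=H_\circ$.

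*Case 2: $t$ is live.* Whether $t$ is an ancestor of a terminal depends only on $M_0$, so we may take $M_1=\dots=M_{n+1}=0$. It follows that all $p_i,c_i,d_i$ are live, and that each rail is connected in $H_{\boldsymbol K}$. Every key edge that survives at $M_i=0$ is also live.

Suppose that the rails lie in different components of $H_{\boldsymbol K}$, and let $y\in\boldsymbol Y_i$.

- If $y\in\boldsymbol K$, then $p_i\leftarrow y\leftrightarrow d_i$ would join the rails unless $y\in\boldsymbol C$.
- If $y\notin\boldsymbol K$, then $p_i\leftarrow L_y\to y\leftrightarrow d_i$ would join the rails if $y\in\boldsymbol C$.

Thus $\boldsymbol C\cap\boldsymbol Y=\boldsymbol K$, contrary to assumption.

Both rails therefore lie in one component $\Gamma$ of $H_{\boldsymbol K}$, which also contains every live key. The additional edges of $H_\circ$ have their endpoints among $p_1,\dots,p_n$, the keys and the latent parents of keys. Each such vertex is either in $\Gamma$ or an isolated non-terminal of $H_{\boldsymbol K}$. The additional edges thus connect no new pair of terminals. □

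**Proof of Lemma 6.** If $b$ is not live, then $H_\circ=H_*$. Suppose that $b$ is live, so that $h$ is live too. No DAG contains both $t\to q$ and $a\to b$. Thus, in both mixtures, $t\to q$ is live exactly when $q$ or $a$ is a terminal. The two graphs can differ only in the five edges

$$M_0\to q,\qquad q\to a,\qquad U\to a,\qquad a\to b,\qquad U\to b.$$

Suppose that $a$ is a terminal. The graphs agree on the first three edges. Moreover $t$ is live, so both rails and all keys are live. The path $p_1\leftarrow L_y\to y\leftrightarrow d_1$, for any $y\in\boldsymbol Y_1$, joins the rails. Through $c_n\leftrightarrow h\leftrightarrow a$ and $d_n\leftrightarrow b$, the vertices $a,U,b$ are then connected without the last two edges. The components coincide.

Suppose that $a$ is not a terminal. In $H_\circ$, the path $U\to a\to b\leftarrow M_0\to q$ connects all five vertices. In $H_*$, the vertices $U,b,M_0$ are connected, and $q$ joins them if it is a terminal. In both graphs, $a$ has no edge beyond the five listed, and neither does $q$ unless it is a terminal. So the same terminals are connected. □

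**Proof of Lemma 7.** In $\mathcal G_{\boldsymbol K}$, test $c_n$ against $b$ given

$$\boldsymbol W=\boldsymbol K\cup\{d_1,\dots,d_n,t,q,a,h\}.$$

Every directed path from $p_i$ to a terminal passes through $t$, and so requires $M_i=0$ by Lemma 4(b). Hence $L_y\to p_i$ is not live for $y\in\boldsymbol K$, and no key outside $\boldsymbol K$ is live.

Let $\Gamma$ consist of $b,q,d_1,\dots,d_n$, the keys in $\boldsymbol K$, and all their latent parents, including $M_0$. The edges with exactly one endpoint in $\Gamma$ are of two kinds:

- $a\to b$, $h\to b$, $t\to q$, $q\to a$, the edges $d_i\to g_i$, and the edges $y\to p_i$ with $y\in\boldsymbol K$. Each leaves a member of $\boldsymbol W$.
- The edges $L_y\to p_i$ with $y\in\boldsymbol K$, and edges into keys outside $\boldsymbol K$. None is live.

No edge of $H_{\boldsymbol K}$ leaves $\Gamma$, and $c_n\notin\Gamma$. So $\boldsymbol W$ separates the pair.

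Whenever $c_n$ and $b$ are terminals, all edges of $c_n\leftrightarrow h\leftrightarrow a\to b$ are live. Every separating set therefore contains $a$. Since $c_n$ lies in an earlier wave than $a$, Lemma 3 shows that $a\Rightarrow b$ is identifiable.

In $\mathcal G_*$, the path $c_n\leftrightarrow h\leftarrow U\to b$ lies in $H_*$ for every test of this pair. The tail is false because $a$ has no children. □

**Proof of Lemma 8.** By Lemma 6 and $H_{\boldsymbol K}\subseteq H_\circ$, it suffices to treat $\mathcal G_\circ$. Ancestry in this proof refers to its father graph. For observed $z\ne b$, define

$$D(z)=\begin{cases}\{p_i\}\cup\boldsymbol Y_i & z=p_i,\ i\le n,\\ \{r_i,p_{i-1}\}\cup\boldsymbol Y_{i-1} & z=r_i,\ 2\le i\le n+1,\\ \{t,p_{n+1}\} & z=t,\\ \{z\} & \text{otherwise.}\end{cases}$$

All members of $D(z)$ are ancestors of $z$. Call a variable outside $D(z)$ a *sibling* if it shares a latent parent, possibly a mixture variable, with a member of $D(z)$.

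No sibling is an ancestor of $z$. For a relay variable $z$, the siblings are later relay variables or, when $z\neq t$, variables $c_j,d_j$. The only sibling for $q$ is $b$, and the only one for $a$ is $h$. The $g_i$ have none, and the remaining variables have no observed proper ancestors.

Let $D^+(z)$ consist of $D(z)$, its observed parents and its siblings. We claim:

$$\text{if $x$ is not a descendant of any member of $D^+(z)$, then $x$ and $z$ are separable.}\tag{2}$$

Condition on $D(z)$ and its observed parents, omitting $z$. Every live vertex is an ancestor of $x$ or $z$, so no sibling and no child of $z$ is live. Conditioning removes the edges leaving $D(z)\setminus\{z\}$ and those entering $D(z)$ from observed variables. The component of $z$ thus lies within $D(z)$ and its latent parents. This proves (2).

If $z$ is in wave $i$, then $D^+(z)$ lies in waves $i-2$ and later. So (2) applies to every $x$ in wave $i-3$ or earlier.

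It remains to treat $z=b$ with $x$ in wave $n-2$ or earlier. Condition on nothing. Then $c_n$, $d_n$ and the edge $t\to q$ are not live. The only observed variables in the component of $b$ are $b,h,a,q$. □

### 8.3 Recall

**Proof of Theorem 2.** Use the construction with $k=2$ and $n=\lceil\log_2Q\rceil$, and call its $7(n+1)$ observed variables the *core*. If $7(n+1)>u/2$, use $n=1$ instead. In that case $\log^2Q=\Omega(u^2)$, so only the claims about the mixture need proof.

Add two balanced binary trees with permanent edges. Each has $J=\lfloor u/4\rfloor$ observed vertices, of which $\lfloor J/2\rfloor$ are non-leaves, and depth at most $\log_2J$.

- The *upper* tree is directed toward its root $\rho$, and we add the permanent edge $\rho\to t$.
- The *lower* tree is directed away from its root, which becomes a permanent child of $b$.

Pad to $u$ variables with isolated ones. Assign one variable to each wave, in a topological order of the base father graph. The proofs of Lemmas 5–7 still apply: the trees contain no key edges, and the lower tree is not live in the test of Lemma 7.

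*Degree.* The proof of Lemma 8 still applies to core pairs, with $\rho$ added to $D^+(t)$. Each core variable is therefore inseparable from at most $34$ core variables.

By (2), an upper vertex is separable from every core variable other than $b$, except for the pair $\rho,t$. It is separated from $b$ by the empty set. A tree vertex is also separated by its parents from every non-descendant that is not a parent. Tree vertices are thus inseparable only from their neighbors in $\mathcal F$, and the degree is at most $35$.

*Identifiable relations.* Suppose that $x_1\to x_2\to x_3$ lies in one DAG and that $x_1,x_3$ are separable. Every separating set contains $x_2$, so Lemma 3 identifies $x_2\Rightarrow x_3$. This applies:

- to the edge leaving each non-leaf of the upper tree;
- to $\rho\to t\to q$ and $t\to q\to a$, whose endpoints are separable by (2);
- to the edge leaving $b$, with $x_1=h$; and
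- to every edge of the lower tree.

In $\mathcal G_{\boldsymbol K}$, Lemma 7 adds $a\Rightarrow b$. By transitivity, the relation from each upper non-leaf to each lower vertex is identifiable. There are $\lfloor J/2\rfloor J=\Omega(u^2)$ such relations.

*Reported relations.* In the decoy, an upper vertex has at most $\log_2J+3$ proper descendants. A lower vertex has at most $\log_2J+2$ observed proper ancestors. Every other true relation lies within the core. A sound algorithm therefore reports $O(u\log u+n^2)$ relations on the decoy.

With $n=\lceil\log_2Q\rceil$ we have $4^n>Q$, so some $\boldsymbol K$ never occurs as $\boldsymbol C\cap\boldsymbol Y$ in that run. By Lemmas 5 and 6, the algorithm gives the same output on $\mathcal G_{\boldsymbol K}$. □

### 8.4 Counting Equivalence Classes

**Proof of Theorem 3.** *Upper bounds.* A vertex or edge is live for a set of terminals exactly when it is live for one of them. Record:

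1. the children of each mixture variable;
2. the parents of each variable that has no mixture parent;
3. for each single terminal, the live observed variables; and
4. for each single terminal, observed $x$ and mixture variable $M_j$, whether some edge from $x$ to a child of $M_j$ is live.

This takes at most $su+(s+2)u^2$ bits. Items 1–3 determine the edges of $H$ that leave mixture variables and those that enter variables without mixture parents. Every other edge of $H$ runs from an observed $x$ to a live child of some $M_j$. Replacing it by an edge between $x$ and $M_j$ preserves the components. By Lemma 1, the record thus determines all separations.

For arbitrary $s$, record instead the live edges between observed variables for each single terminal, and which pairs share a mixture parent. These $u^3+u^2$ bits determine which observed variables are live and which are connected in $H$.

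*Lower bound.* For $s=1$, the DAGs directed from one half of $\boldsymbol O$ to the other already give $2^{\lfloor u^2/4\rfloor}$ classes, since their skeletons differ.

For $s\ge2$, let $2^\ell$ be the largest power of two not exceeding $u/4$. Put $\Lambda=\{0,1\}^\ell$ and

$$\gamma=\min\Big\{s-1,\ \Big\lfloor\frac{u}{2(3\ell+1)}\Big\rfloor\Big\}.$$

Take sources $x_\lambda$ and sinks $z_\mu$ for $\lambda,\mu\in\Lambda$. For $1\le i\le\gamma$, take a *channel* with vertices $e_{i,0},\dots,e_{i,\ell}$ and $f_{i,j}^0,f_{i,j}^1$ for $1\le j\le\ell$. This uses at most $u$ variables, and we pad with isolated ones.

The mixture variables $M_0,\dots,M_\gamma$ take values in $\Lambda$. The children of $M_0$ are all $f$-vertices and all sinks. For $i\ge1$, the children of $M_i$ are $e_{i,0},\dots,e_{i,\ell}$. Given any binary array $\sigma(i,\lambda,\mu)$, use the following edges.

| Edge | Present iff |
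|---|---|
| $x_\lambda\to e_{i,0}$ | $\sigma(i,\lambda,M_i)=1$ |
| $e_{i,j-1}\to f_{i,j}^\epsilon$ | bit $j$ of $M_0$ is $\epsilon$ |
| $f_{i,j}^\epsilon\to e_{i,j}$ | bit $j$ of $M_i$ is $\epsilon$ |
| $e_{i,\ell}\to z_\mu$ | $M_0=\mu$ |

The vertex $e_{i,0}$ is an ancestor of $z_\mu$ exactly when $M_i=M_0=\mu$. Test $x_\lambda$ against $z_\mu$ given all other sources and all channels other than $i$. The edge $x_\lambda\to e_{i,0}$ is live exactly when $\sigma(i,\lambda,\mu)=1$.

If it is live, a directed path through channel $i$ connects the pair in $H$. Otherwise, consider the set consisting of $x_\lambda$ and all $e_{i',j}$ and $M_{i'}$ with $i'\notin\{0,i\}$. No edge of $H$ leaves this set, so the pair is separated.

The separations therefore determine $\sigma$, and

$$\log_2N(u,s)\ \ge\ \gamma\,4^\ell\ =\ \Omega\big(u^2\min\{s,\ u/\log u\}\big).\qquad\square$$
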